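# The Sharp Range of Orthogonal Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give sharp conditions under which orthogonal random Fourier features have smaller mean squared error than iid features. Our results cover every radial basis function $\phi$ that is positive definite in all dimensions, with no moment or concentration assumption. In dimension $n$, orthogonal features win at distance $z$ whenever $z|\phi'(z)|/(1-\phi(z))\ge Cn\gamma^n$, where $\gamma=0.7211\ldots$ is explicit. This threshold is optimal up to the absolute constant $C$. For the Gaussian kernel, the advantage first disappears at $z^2=\tau n+O(1)$, where $\tau=0.6537\ldots$. The size of the advantage is $(z\phi'(z))^2/2n$ up to a uniform $O(n^{-2})$ error, which matches the previously proposed charm function only for Gaussian kernels. Finally, we characterize the kernels for which orthogonal features win at all distances in every large dimension, and find the sharp constant in the dimension required.

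## 1 INTRODUCTION

Random feature maps (Rahimi and Recht, 2007) make kernel methods scalable by replacing a kernel with an inner product of random vectors. For a radial basis function (RBF) kernel, the sampled frequencies can be made orthogonal without introducing bias. Yu et al. (2016) showed that this lowers the mean squared error (MSE) for the Gaussian kernel, at a fixed distance and in sufficiently high dimension.

The closest work to ours is Choromanski et al. (2018). Their Theorems 3.3 and 3.8 assert the same superiority for RBFs that are positive definite in all dimensions, and express the gain through a *charm function*. These theorems assume moment bounds and concentration of the Fourier measures, and they fix the distance before the dimension grows. Their Theorem 3.1 gives superiority in an unspecified neighbourhood of the origin under a fourth moment condition. As we show in §2, the concentration assumption holds only for Gaussian kernels.

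Later non-asymptotic results do not settle the general comparison. Lin et al. (2020) prove concentration bounds for all RBFs, but their MSE comparison needs an integrand that is monotone in the absolute value of its argument, which excludes the cosine. Choromanski et al. (2021) prove superiority in every dimension for positive features rather than Fourier features. Reid et al. (2023) express the Fourier gap for the Gaussian kernel as an exact alternating series. Demni and Kadri (2024) treat frequencies of fixed length, which estimate a dimension-dependent Bessel kernel. With that length scaled to $\sqrt n$, they obtain negative covariance up to distances of order $\sqrt n$. Petrovic et al. (2025) use spherical harmonics to explain why orthogonal sampling can either lower or raise the variance of a general integrand.

Three questions remain for a user of a Matérn, Laplace or rational quadratic kernel. How large is the gain? How far from the origin does it extend in a given dimension? Can it be guaranteed without knowing the distances in the data?

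Our contributions are as follows:

- In §3: We compute the gain with an explicit error that is uniform over kernels and distances (Theorem 3.1). We then prove superiority under a condition that is optimal up to an absolute constant (Theorem 3.2). This is our main result.
- In §4: We show that superiority holds at all distances in all large dimensions exactly when $\phi'$ satisfies a doubling condition (Theorem 4.1). We also determine the dimension needed, to first order (Theorem 4.2).
- In §5: We derive the consequence for kernel matrix approximation.

Proofs are in the Appendix.

## 2 RANDOM FOURIER FEATURES FOR SCALE MIXTURES

Let $\mathcal S$ be the class of continuous, non-constant $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=1$ such that $K(\mathbf x,\mathbf y)=\phi(\|\mathbf x-\mathbf y\|)$ is positive definite on every $\mathbb R^n$. By Schoenberg (1938), these are exactly the functions

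$$\phi(z)=\mathbb E\,e^{-Sz^2/2},\tag{1}$$

where $S$ is a random variable in $[0,\infty)$ with $\mathbb P[S>0]>0$. In particular, $\phi'(z)<0$ for $z>0$. The Fourier measure $\mu_n$ of $K$ is the law of $\sqrt S\,\mathbf g$, where $\mathbf g\sim\mathcal N(0,\mathbf I_n)$ is independent of $S$.

Write $\mathbf z=\mathbf x-\mathbf y$ and $z=\|\mathbf z\|$. Any frequencies $\mathbf w_1,\dots,\mathbf w_m$ with marginal law $\mu_n$ give the unbiased estimator $\frac1m\sum_i\cos\langle\mathbf w_i,\mathbf z\rangle$. We call it $\hat K^{\rm iid}_{m,n}$ when the frequencies are independent.

### 2.1 Orthogonal Frequencies

**Definition 2.1** (Orthogonal estimator and gap). *Let $2\le m\le n$. The estimator $\hat K^{\rm ort}_{m,n}$ uses $\mathbf w_i=R_i\mathbf v_i$. Here the $\mathbf v_i$ are rows of a Haar orthogonal matrix, and the $R_i$ are iid copies of $\sqrt S\|\mathbf g\|$, independent of that matrix. The gap is*

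$$\Delta_n(z)=\phi(z)^2-\mathbb E\big[\cos\langle\mathbf w_1,\mathbf z\rangle\cos\langle\mathbf w_2,\mathbf z\rangle\big].$$

This is the estimator of Yu et al. (2016) and Choromanski et al. (2018). Expanding its variance gives

$$\mathrm{MSE}(\hat K^{\rm iid}_{m,n})-\mathrm{MSE}(\hat K^{\rm ort}_{m,n})=\frac{m-1}{m}\,\Delta_n(z).\tag{2}$$

For $m=kn$ frequencies in $k$ independent blocks, the prefactor is $(n-1)/m$. In both cases, orthogonal features win exactly when $\Delta_n(z)>0$.

### 2.2 The Scope of the Concentration Assumption

Theorems 3.3 and 3.8 of Choromanski et al. (2018) require, among other things, the hypothesis of the next proposition.

**Proposition 2.2.** *Let $\phi\in\mathcal S$ and $M_n=\mathbb E_{\mu_n}\|\mathbf w\|^2<\infty$. If $\mu_n\{\|\mathbf w\|^2\ge(1+g_n)M_n\}\to0$ for some sequence $g_n\to0$, then $\phi$ is Gaussian.*

From now on we assume only that $\phi\in\mathcal S$.

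## 3 ORTHOGONAL RANDOM FEATURES WITHOUT TAIL CONDITIONS

Our results use two scale-free properties of the kernel.

**Elasticity and index.** For $z>0$, define

$$\mathcal E(z)=\frac{z|\phi'(z)|}{1-\phi(z)}\in(0,2],\qquad \kappa(z)=\sup_{0<r\le z}\frac12\Big(1-\frac{r\phi''(r)}{\phi'(r)}\Big)\in(0,\infty].\tag{3}$$

The *elasticity* $\mathcal E$ is the log-log slope of the squared kernel distance $2(1-\phi)$. The *index* $\kappa$ bounds the rate at which $|\phi'|$ decays. We write $\kappa(\infty)=\sup_z\kappa(z)$. For example, $\kappa(z)=z^2/2$ for $e^{-z^2/2}$, and $\kappa(\infty)=\beta+1$ for $(1+z^2)^{-\beta}$.

### 3.1 The Landscape for Large $n$

**Theorem 3.1** (Size of the gap). *Let $\phi\in\mathcal S$ and $z>0$.*

*(a) For every $n\ge5$,*

$$\left|\Delta_n(z)-\frac{(z\phi'(z))^2}{2(n-2)}\right|\le\frac{2}{(n-2)(n-4)}.$$

*(b) If $\kappa\ge\kappa(z)$ and $n>\kappa^2+4\kappa$, then*

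$$0<\frac{(z\phi'(z))^2}{2(n+2)}\Big(1-\frac{\kappa^2}{n-4\kappa}\Big)\le\Delta_n(z)\le\frac{(z\phi'(z))^2}{2(n+2-4\kappa)}.$$

Part (a) already gives the conclusion of Theorem 3.8 of Choromanski et al. (2018) for every $\phi\in\mathcal S$. It also identifies the correct leading term. Their formula is $\Psi(z)/8n$, with charm $\Psi=z^2(\phi^2)''-z(\phi^2)'$. Writing $\phi(z)=\psi(z^2/2)$, we have

$$\frac{\Psi(z)}8-\frac{(z\phi'(z))^2}{2}=\frac{z^4}{4}\big(\psi\psi''-\psi'^2\big)(z^2/2).$$

By (1) and the Cauchy–Schwarz inequality, this is positive unless $S$ is constant. So the charm overstates the leading term for every non-Gaussian kernel, at every distance.

### 3.2 The Landscape When $n$ and $\|\mathbf x-\mathbf y\|$ Vary Together

The gap stays positive far beyond the range in which the first-order formula is accurate. Let $\tau$ be the unique root in $(1/3,\infty)$ of

$$e^{3\tau-1}=4\tau,\qquad\text{and put}\quad\gamma=e^{-\tau/2}.\tag{4}$$

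Numerically, $\tau=0.6537\ldots$ and $\gamma=0.7211\ldots$.

**Theorem 3.2** (Sharp superiority of orthogonal features). *There are absolute constants $c,C,n_0>0$ with the following properties.*

*(a) For every $\phi\in\mathcal S$, $n\ge2$ and $z>0$,*

$$\mathcal E(z)\ge Cn\gamma^n\quad\Longrightarrow\quad\Delta_n(z)\ge c\,\frac{(z\phi'(z))^2}{n^2}>0.$$

*(b) For every $n\ge n_0$, the Gaussian kernel has a distance $z$ with $\mathcal E(z)\ge cn\gamma^n$ and $\Delta_n(z)<0$.*

Thus, when $\mathcal E(z)$ is small, a dimension of about $3.06\log(1/\mathcal E(z))$ suffices, however heavy the tails of $\mu_n$ are. The theorem also turns the unspecified neighbourhood in Theorem 3.1 of Choromanski et al. (2018) into a ball of optimal radius, under the same moment condition.

**Corollary 3.3.** *There is an absolute constant $C'$ such that, if $\mathbb ES^2<\infty$, then*

$$\Delta_n(z)>0\quad\text{whenever}\quad 0<z^2\,\frac{\mathbb ES^2}{\mathbb ES}\le\tau n-C'.$$

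*For $\phi(z)=e^{-z^2/2}$, we have $\inf\{z^2:z>0,\ \Delta_n(z)\le0\}=\tau n+O(1)$ as $n\to\infty$.*

### 3.3 An Exact Formula

Our proofs start from a formula in which the dimension appears only through the weight $u^{n/2}$. With $J_\alpha$ the Bessel function of the first kind, put

$$\mathsf J(v)=\frac{J_1(2\sqrt v)}{\sqrt v}=\sum_{k\ge0}\frac{(-v)^k}{k!\,(k+1)!}.$$

**Proposition 3.4.** *Let $X,Y$ be independent copies of $Sz^2/2$. For every $n\ge2$,*

$$\Delta_n(z)=\mathbb E\left[XY\int_0^1u^{n/2}e^{-u(X+Y)}\,\mathsf J\big(u(1-u)XY\big)\,du\right].$$

To prove Theorem 3.2, we show that the quantity in brackets is non-negative whenever $X,Y\le\tau n/2-O(1)$. We then bound its negative part outside this square.

## 4 SUPERIORITY OF ORTHOGONAL FEATURES AT ALL DISTANCES

We now ask when the dimension can be chosen before the distance. The next theorem gives a complete answer.

**Theorem 4.1.** *For $\phi\in\mathcal S$, the following are equivalent.*

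1. *For all sufficiently large $n$, $\Delta_n(z)>0$ for every $z>0$.*
2. *For some $n\equiv3\pmod4$, $\Delta_n(z)\ge0$ for every $z>0$.*
3. *$\sup_{z>0}|\phi'(z/2)|/|\phi'(z)|<\infty$.*
4. *$\kappa(\infty)<\infty$.*
5. *$2n\Delta_n(z)/(z\phi'(z))^2\to1$ as $n\to\infty$, uniformly in $z>0$.*

*Moreover, for each $n\equiv3\pmod 4$ there is a constant $C_n$, independent of $\phi$, such that $\Delta_n(z)<0$ whenever $|\phi'(z/2)|>C_n|\phi'(z)|$.*

Rational quadratic kernels satisfy these conditions. By Theorem 3.1(b), orthogonal features win at every distance for $(1+z^2)^{-1/2}$ when $n\ge9$, and for $(1+z^2)^{-1}$ when $n\ge13$.

For Gaussian and Matérn kernels, the ratio in condition 3 tends to infinity. In every dimension $n\equiv3\pmod4$, iid features are therefore strictly better at all sufficiently large distances.

Theorem 3.1(b) needs a dimension quadratic in the index. For the sign of the gap, the true requirement is linear, with constant $4$.

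**Theorem 4.2.** *For every $\varepsilon\in(0,1/4)$ there is $n_0(\varepsilon)$ such that the following hold for $n\ge n_0(\varepsilon)$.*

*(a) If $\phi\in\mathcal S$ and $\kappa(z)\le(\frac14-\varepsilon)n$, then $\Delta_n(z)>0$.*

*(b) There are $\phi\in\mathcal S$ and $z>0$ with $\kappa(\infty)\le(\frac14+\varepsilon)n$ and $\Delta_n(z)<0$.*

Part (a) is also useful when $\kappa(\infty)=\infty$, as for the Laplace kernel ($\nu=1/2$ below).

**Corollary 4.3.** *Let $\phi(z)\propto r^\nu K_\nu(r)$, with $r=\sqrt{2\nu}\,z$, be a Matérn kernel with $\nu\ge1/2$. If $n$ is large enough in terms of $\varepsilon>0$ alone, then $\Delta_n(z)>0$ for $0<r\le(\frac12-\varepsilon)n$.*

## 5 CONSEQUENCES FOR DOWNSTREAM APPLICATIONS

For a dataset with kernel matrix $\mathbf K$ and estimate $\hat{\mathbf K}$, let $B=\mathbb E\|\hat{\mathbf K}-\mathbf K\|_F^2$. The spectral and ridge regression bounds of Choromanski et al. (2018, §5) depend on the sampling scheme only through $B$. By (2),

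$$B^{\rm iid}-B^{\rm ort}=\frac{m-1}m\sum_{i,j}\Delta_n(\|\mathbf x_i-\mathbf x_j\|),\qquad\text{where }\Delta_n(0)=0.$$

Theorem 4.1 therefore gives the following, with two-point datasets supplying the converse.

**Corollary 5.1.** *Let $\phi\in\mathcal S$. The inequality $B^{\rm ort}<B^{\rm iid}$ holds in all sufficiently large dimensions, simultaneously for all datasets with at least two distinct points, if and only if $\kappa(\infty)<\infty$.*

For other kernels, it suffices that every nonzero pairwise distance satisfies the hypothesis of Theorem 3.2(a) or Theorem 4.2(a).

## 6 CONCLUSION

For RBFs that are positive definite in all dimensions, the superiority of orthogonal features needs no tail assumption. The derivative of the kernel determines the leading term of the gain, gives sharp criteria for it to be positive, and decides whether it holds at all distances. We have not computed the absolute constants in Theorem 3.2, so in small dimensions the explicit bounds of Theorem 3.1 are the ones to use.

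---

# APPENDIX: The Sharp Range of Orthogonal Random Features

Throughout, $a=n/2$ and $t=z^2/2$, and $X,Y$ are independent copies of $tS$. The scalars $x,y\ge0$ stand for values of $X,Y$. Put

$$\theta(t)=\mathbb E[Se^{-tS}]=\frac{|\phi'(z)|}{z},\qquad h=\mathbb E[Xe^{-X}]=t\theta(t)=\frac{z|\phi'(z)|}2.$$

As a Laplace transform of a positive measure, $\theta$ is decreasing and log-convex. Also $-t\theta'(t)/\theta(t)=\frac12(1-z\phi''(z)/\phi'(z))$. Hence, for $\kappa\ge\kappa(z)$ and $0<u\le1$,

$$ut\,|\theta'(ut)|\le\kappa\,\theta(ut),\qquad\theta(t)\le\theta(ut)\le u^{-\kappa}\theta(t).\tag{5}$$

Complex powers and logarithms use the principal branch.

## 7 Proof of result from Section 2

### 7.1 Proof of Proposition 2.2

We have $M_n=n\,\mathbb ES$, and $\|\mathbf w\|^2/n$ converges in law to $S$. The hypothesis and the portmanteau theorem give $\mathbb P[S>(1+\varepsilon)\mathbb ES]=0$ for every $\varepsilon>0$. So $S\le\mathbb ES$ almost surely, and $S$ is constant. $\square$

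## 8 Proofs of results from Section 3

### 8.1 Proof of Proposition 3.4

Write $R_i=\sqrt{S_i}\,\chi_i$, where $\chi_i$ has the law of $\|\mathbf g\|$. Let $G(x,y)$ be the expectation of $\cos\langle\mathbf w_1,\mathbf z\rangle\cos\langle\mathbf w_2,\mathbf z\rangle$ when $tS_1=x$ and $tS_2=y$ are held fixed. Put $D(x,y)=e^{-x-y}-G(x,y)$. Then $|G|\le1$ and

$$\Delta_n(z)=\mathbb E\,D(X,Y).$$

The variables $U_i=\langle\mathbf v_i,\mathbf z\rangle/z$, $i=1,2$, are two coordinates of a uniform unit vector. With $(a)_j$ the rising factorial,

$$\mathbb E[U_1^{2j}U_2^{2k}]=\frac{(\frac12)_j(\frac12)_k}{(a)_{j+k}},\qquad\mathbb E\chi_i^{2j}=2^j(a)_j,\qquad(2j)!=4^jj!\,(\tfrac12)_j.$$

Expanding both cosines gives

$$G(x,y)=\sum_{j,k\ge0}\frac{(a)_j(a)_k}{(a)_{j+k}}\frac{(-x)^j(-y)^k}{j!\,k!}.$$

Since $(a)_j(a)_k\le(a)_{j+k}$, the series converges absolutely, which justifies the expansion. Its diagonal $x=y$ is the Gaussian series of Reid et al. (2023).

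The series is Humbert's function $\Phi_2(a,a;a;-x,-y)$, whose Laplace transform is classical (Erdélyi et al., 1954):

$$\int_0^\infty e^{-\zeta r}r^{a-1}G(rx,ry)\,dr=\Gamma(a)\,\zeta^a(\zeta+x)^{-a}(\zeta+y)^{-a}.\tag{6}$$

Indeed, termwise integration and the binomial series prove (6) for $\operatorname{Re}\zeta>x+y$. Because $|G|\le1$, it extends analytically to $\operatorname{Re}\zeta>0$.

It remains to prove that

$$D(x,y)=xy\int_0^1u^ae^{-u(x+y)}\,\mathsf J\big(u(1-u)xy\big)\,du.\tag{7}$$

Call the right side $\tilde D(x,y)$. Substituting $v=ru$ gives

$$r^{a-1}\tilde D(rx,ry)=xy\int_0^rv^ae^{-v(x+y)}\,\mathsf J\big(v(r-v)xy\big)\,dv.$$

The series for $\mathsf J$ shows that $\int_0^\infty e^{-\zeta q}\,b\,\mathsf J(bq)\,dq=1-e^{-b/\zeta}$ for $\zeta>0$ and $b\ge0$. Take $q=r-v$ and $b=vxy$. Since $\mathsf J$ is bounded on $[0,\infty)$, Fubini's theorem shows that the last display has Laplace transform

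$$\int_0^\infty v^{a-1}e^{-v(\zeta+x+y)}\big(1-e^{-vxy/\zeta}\big)\,dv=\Gamma(a)\left[(\zeta+x+y)^{-a}-\Big(\frac{\zeta}{(\zeta+x)(\zeta+y)}\Big)^{a}\right].$$

By (6), this is also the transform of $r^{a-1}D(rx,ry)$. Both functions are continuous in $r>0$, so they agree at $r=1$. $\square$

We record two further facts. For $a>1$, the right side of (6) is integrable on vertical lines, so inversion gives

$$G(x,y)=\frac{\Gamma(a)}{2\pi i}\int e^\zeta\zeta^a(\zeta+x)^{-a}(\zeta+y)^{-a}\,d\zeta\tag{8}$$

along any upward vertical line in $\operatorname{Re}\zeta>0$. Also, Poisson's integral $\mathsf J(v)=\frac2\pi\int_{-1}^1\sqrt{1-s^2}\cos(2s\sqrt v)\,ds$ gives

$$|\mathsf J(v)|\le1,\qquad\mathsf J(v)\ge1-v/2\qquad(v\ge0).\tag{9}$$

### 8.2 Proof of Theorem 3.1

Put $h_k(u)=\mathbb E[(uX)^ke^{-uX}]$. By (7) and (9), $U-V\le\Delta_n(z)\le U$, where

$$U=\int_0^1u^{a-2}h_1(u)^2\,du,\qquad V=\frac12\int_0^1u^{a-3}(1-u)\,h_2(u)^2\,du.$$

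**Part (a).** For $x\ge0$ we have $xe^{-x}\le e^{-1}$, $|x-x^2|e^{-x}\le e^{-1}$ and $x^2e^{-x}\le4e^{-2}$. Since $uh_1'=h_1-h_2$, it follows that $|h_1(u)^2-h^2|\le2e^{-2}\log(1/u)$. Therefore

$$\Big|U-\frac{h^2}{a-1}\Big|\le\frac{2e^{-2}}{(a-1)^2},\qquad V\le\frac{8e^{-4}}{(a-1)(a-2)}.$$

The claim follows because $2e^{-2}+8e^{-4}<1/2$.

**Part (b).** We have $h_1(u)=ut\,\theta(ut)$ and $h_2(u)=(ut)^2|\theta'(ut)|$. Let $b=a-2\kappa>0$. By (5),

$$\frac{h^2}{a+1}\le U\le\frac{h^2}{b+1}.$$

Again by (5), $F(u)=t^2u^{2\kappa}\theta(ut)^2$ is non-decreasing, and

$$U=\int_0^1u^bF(u)\,du,\qquad V\le\frac{\kappa^2}2\int_0^1u^bF(u)\,\frac{1-u}u\,du.$$

The function $(1-u)/u$ is decreasing and has mean $1/b$ under the density $(b+1)u^b$. Chebyshev's inequality for oppositely monotone functions gives

$$V\le\frac{\kappa^2}{2b}\,U=\frac{\kappa^2}{n-4\kappa}\,U.$$

Combining these bounds proves (b). $\square$

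### 8.3 Proof of Theorem 3.2

We need two estimates. The first uses the real integral (7), and the second uses the contour integral (8).

**Lemma 8.1.** *There are absolute constants $c_1,a_0>0$ such that, for $a\ge a_0$ and $x+y\le a-4$,*

$$D(x,y)\ge c_1\frac{xy}{a^2}e^{-x-y}.$$

*Proof.* Put $p=xy\le a^2$ and $\sigma=x+y$. Substituting $r=1-u$ in (7) gives

$$e^\sigma D(x,y)=p\int_0^1(1-r)^ae^{\sigma r}\,\mathsf J\big(pr(1-r)\big)\,dr.$$

Since $(1-r)^ae^{\sigma r}\le e^{-ar^2/2}$, the range $r\ge1/4$ contributes at least $-pe^{-a/32}$.

The range $r\le1/4$ contributes $\int_0^{1/4}WQ'\,dr$, where

$$W(r)=\frac{(1-r)^ae^{\sigma r}}{1-2r},\qquad Q(r)=1-J_0\big(2\sqrt{pr(1-r)}\big)\ge0.$$

On this range $W$ is non-increasing, because $W'/W\le-a+\sigma+4\le0$.

The function $1-J_0(2\sqrt v)$ is positive for $v>0$, is asymptotic to $v$ at $0$, and tends to $1$ at infinity. So it is at least $c_0\min(1,v)$ for an absolute $c_0>0$. Hence $Q\ge c_0p/a^2$ on $[1/a,1/4]$. Integrating by parts,

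$$\int_0^{1/4}WQ'\,dr=W(\tfrac14)Q(\tfrac14)+\int_0^{1/4}(-W')Q\,dr\ge\frac{c_0p}{a^2}W(1/a)\ge\frac{c_0p}{4a^2}.$$

For large $a$ we have $e^{-a/32}\le c_0/(8a^2)$, which proves the lemma. $\square$

**Lemma 8.2.** *Let $x'=\min(x,\tau a)$ and $y'=\min(y,\tau a)$. There are absolute constants $C_1,\delta>0$ such that, for $a\ge2$ and $x'+y'\ge0.85a$,*

$$|G(x,y)|\le C_1e^{-x'-y'}\,e^{-\delta(2\tau a-x'-y')}.$$

*Proof.* Let $\eta=(1-\tau)/2$. In (8), take $\zeta=as$ with $s=\eta+iv$, and put $\rho=|s|$. For $0\le\xi\le\tau$,

$$|s+\xi|^2=\rho^2+\xi(\xi+1-\tau)\ge\rho^2+\xi^2/\tau.\tag{10}$$

Set $\alpha_1=x'/(a\sqrt\tau)$, $\alpha_2=y'/(a\sqrt\tau)$ and $\sigma=(x'+y')/a\in[0.85,2\tau]$. Since $|s+\xi|$ increases with $\xi\ge0$,

$$\frac{|s+x/a|^2|s+y/a|^2}{|s|^2}\ge\frac{(\rho^2+\alpha_1^2)(\rho^2+\alpha_2^2)}{\rho^2}=\frac{\sigma^2}\tau+\frac{(\rho^2-\alpha_1\alpha_2)^2}{\rho^2}.$$

From $(\tau a-x')(\tau a-y')\ge0$ we get $\alpha_1\alpha_2\ge\sigma-\tau>0.19>2\eta^2$. Thus $v_0=(\alpha_1\alpha_2-\eta^2)^{1/2}\ge\eta$, and

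$$\frac{(\rho^2-\alpha_1\alpha_2)^2}{\rho^2}=\frac{(|v|-v_0)^2(|v|+v_0)^2}{v^2+\eta^2}\ge(|v|-v_0)^2.$$

We have $\Gamma(a)a^{1-a}=O(\sqrt a\,e^{-a})$ and $\int_{\mathbb R}(1+v^2)^{-a/2}dv=O(a^{-1/2})$. Consequently,

$$|G(x,y)|\le\frac{\Gamma(a)a^{1-a}e^{a\eta}}{\pi}\int_{\mathbb R}\Big(\frac{\sigma^2}\tau+v^2\Big)^{-a/2}dv\le C_1\Big(\frac{e^{\eta-1}\sqrt\tau}{\sigma}\Big)^a.$$

Equation (4) is equivalent to $e^{\eta-1}\sqrt\tau=2\tau e^{-2\tau}$. With $F(\sigma)=\sigma-\log\sigma$, the last bound therefore equals $C_1e^{-a\sigma}e^{a(F(\sigma)-F(2\tau))}$.

Finally, $F$ is convex and $F(0.85)<1.02<F(2\tau)$. So $F(\sigma)-F(2\tau)\le-\delta(2\tau-\sigma)$ on $[0.85,2\tau]$, where $\delta>0$ is the slope of the chord. $\square$

**Part I: Proof of (a).** Fix an absolute $b>0$ with $C_1e^{-2\delta b}\le1/2$, and put $L=\tau a-b$. Since $\mathcal E\le2$, enlarging $C$ makes the hypothesis vacuous for any given finite set of dimensions. We may thus assume that $a\ge\max(a_0,40)$ and $L\ge0.65a$.

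We claim that, for absolute constants $c_2,C_2>0$,

$$D(x,y)\ge\begin{cases}c_2\,(xe^{-x}/a)(ye^{-y}/a),&x,y\le L,\\ -C_2\,(xe^{-x}/a)\,e^{-L},&x\le L<y,\\ -C_2\,e^{-2L},&x,y>L.\end{cases}\tag{11}$$

*Case $x,y\le L$.* If $x+y\le a-4$, use Lemma 8.1. Otherwise Lemma 8.2 and the choice of $b$ give $D\ge\frac12e^{-x-y}$. This suffices because $xy\le a^2$.

*Case $x,y>L$.* Here $x'+y'\ge2L$, so Lemma 8.2 gives $D\ge-C_1e^{-2L}$.

*Case $x\le L<y$.* If $x\ge0.2a$, then $x'+y'\ge x+L\ge0.85a$. Lemma 8.2 gives $D\ge-C_1e^{-x-L}\ge-5C_1(x/a)e^{-x-L}$. If $x+y\le a-4$, then $D\ge0$ by Lemma 8.1.

In the remaining situation, $x<0.2a$ and $\sigma=x+y>0.9a$. By (7), (9) and integration by parts,

$$|D|\le x\sigma\int_0^1u^ae^{-u\sigma}du\le xa\int_0^1u^{a-1}e^{-0.9au}du\le xa\,e^{-0.9a}.$$

The last step holds because the integrand is increasing. Since $x+L\le0.86a$, the result is at most $a^2e^{-0.04a}\,(x/a)e^{-x-L}$. As $a^2e^{-0.04a}$ is bounded, (11) follows.

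Now put $A=a^{-1}\mathbb E[Xe^{-X};X\le L]$ and $P=e^{-L}\,\mathbb P[X>L]$. Averaging (11) and using the symmetry of $D$,

$$\Delta_n(z)\ge c_2A^2-C_2(2AP+P^2).\tag{12}$$

For $x>L$ we have $xe^{-x}\le ae^{-L}$, so $h/a\le A+P$. Also $1-\phi(z)=\mathbb E[1-e^{-X}]\ge\frac12e^LP$. The hypothesis $\mathcal E(z)\ge2Cae^{-\tau a}$ therefore gives

$$\frac ha=\frac{\mathcal E(z)(1-\phi(z))}{2a}\ge\frac{Ce^{-b}}2\,P.$$

If $C\ge4e^b$, then $A\ge h/(2a)$ and $P\le(4e^b/C)A$. For a large enough absolute $C$, (12) yields

$$\Delta_n(z)\ge\frac{c_2}2A^2\ge\frac{c_2}{8}\,\frac{(z\phi'(z))^2}{n^2}.$$

**Part II: Proof of (b).** Take $S=1$, so that $\Delta_n(z)=e^{-2t}-G(t,t)$. Write $t=\tau a+\lambda$, with $\lambda\ge0$ in a fixed bounded interval. On the line $s=\eta+iv$ used above, (8) becomes

$$G(t,t)=\frac{\Gamma(a)a^{1-a}}\pi\operatorname{Re}\int_0^\infty e^{af(s)}\Big(1+\frac{\lambda}{a(s+\tau)}\Big)^{-2a}dv,$$

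where $f(s)=s+\log s-2\log(s+\tau)$.

By the identity in (10), $\operatorname{Re}f(s)=\eta-\log(\rho+\tau/\rho)$. On $v\ge0$, this has a unique and non-degenerate maximum at $s_*=\eta+i\sqrt{\tau-\eta^2}$. By (4), the maximum value is $\eta-\log(2\sqrt\tau)=1-2\tau$. Moreover,

$$f'(s)=\frac{s^2-2\eta s+\tau}{s(s+\tau)}$$

vanishes at $s_*$, and non-degeneracy means that $\operatorname{Re}f''(s_*)>0$.

The factor containing $\lambda$ has modulus at most $1$ and converges uniformly to $e^{-2\lambda/(s+\tau)}$. The function $e^{2\operatorname{Re}f}$ is integrable in $v$. Laplace's method and Stirling's formula therefore give, uniformly in bounded $\lambda$,

$$e^{2t}G(t,t)=\operatorname{Re}\left[\frac2{\sqrt{f''(s_*)}}\,e^{ia\operatorname{Im}f(s_*)}\,e^{\mu\lambda}\right]+o(1),\qquad\mu=2-\frac2{s_*+\tau}=1-\frac1{s_*}.$$

Here $\operatorname{Re}\mu=1-\eta/\tau>0$ and $\operatorname{Im}\mu>0$. Fix $\lambda_0\ge0$ so that the bracket has modulus at least $2$ for $\lambda\ge\lambda_0$. For every $a$, the bracket is real and positive at some $\lambda\in[\lambda_0,\lambda_0+2\pi/\operatorname{Im}\mu]$.

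For large $a$, this $\lambda$ gives $\Delta_n(z)<0$ at $z^2=\tau n+2\lambda$. At this distance, $\mathcal E(z)\ge2te^{-t}\ge\tau e^{-\lambda}n\gamma^n$. $\square$

### 8.4 Proof of Corollary 3.3

Let $C'=2b$ with $b\ge1$, and put $\mu=\tau a-b$. The hypothesis says that $0<t\,\mathbb ES^2/\mathbb ES\le\mu$. By log-convexity, $-\theta'/\theta\le\mathbb ES^2/\mathbb ES$ everywhere. Hence

$$\frac2{\mathcal E(z)}=\int_0^1\frac{\theta(ut)}{\theta(t)}\,du\le\int_0^1e^{(1-u)\mu}\,du\le\frac{e^\mu}{\max(1,\mu)}.$$

Since $1+\mu\ge\tau a/b$, we obtain

$$\mathcal E(z)\ge(1+\mu)e^{-\mu}\ge\frac{\tau e^b}{2b}\,n\gamma^n.$$

For a large absolute $b$, Theorem 3.2(a) applies. Part II above supplies the matching upper bound for the Gaussian kernel. $\square$

## 9 Proofs of results from Section 4

Let $a>1$. Let $\mathcal H$ be the upward contour formed by the arc $\{|\zeta|=1,\ |\arg\zeta|\le3\pi/4\}$ and the two rays $\{|\zeta|\ge1,\ \arg\zeta=\pm3\pi/4\}$. By Cauchy's theorem and Jordan's lemma, (8) also holds along $\mathcal H$.

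On $\mathcal H$ we have $|\zeta+x|\ge\cos(3\pi/8)(1+x)$, and $e^\zeta\zeta^a$ is absolutely integrable. Writing $\lesssim$ for inequalities up to a constant depending only on $n$, we get

$$|D(x,y)|\lesssim(1+x)^{-a}(1+y)^{-a}.\tag{13}$$

We also use Hankel's formula $\frac1{2\pi i}\int_{\mathcal H}e^\zeta\zeta^{-s}d\zeta=1/\Gamma(s)$, valid for all complex $s$.

### 9.1 Proof of Theorem 4.1

Theorem 3.1(b) gives $4\Rightarrow5$, and $5\Rightarrow1\Rightarrow2$ is immediate. The implication $3\Rightarrow4$ follows from log-convexity of $\theta$:

$$-\frac{t\theta'(t)}{\theta(t)}\le\frac43\log\frac{\theta(t/4)}{\theta(t)}=\frac43\log\frac{|\phi'(z/2)|}{2|\phi'(z)|}.$$

It remains to prove the last assertion of the theorem, which gives $2\Rightarrow3$.

Fix $n\equiv3\pmod4$ and put $q(x)=x(1+x)^{-a-1}$. We have

$$|D(x,y)|\lesssim q(x)q(y).\tag{14}$$

For $x,y\ge1$, this is (13). For $x\le1$, it follows from $|D|\le xy\int_0^1u^ae^{-uy}du\lesssim x\,q(y)$. The case $y\le1$ is symmetric.

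Dominated convergence on $\mathcal H$ and Hankel's formula give

$$\frac{D(x,y)}{q(x)q(y)}\longrightarrow-\frac{\Gamma(a)}{\Gamma(-a)}\qquad\text{as }\min(x,y)\to\infty.$$

Since $a\in\{\frac32,\frac72,\dots\}$, we have $\Gamma(-a)>0$. So there are $\ell,c_n>0$, depending only on $n$, such that $D(x,y)\le-c_nq(x)q(y)$ for $x,y>\ell$.

Suppose that $\Delta_n(z)\ge0$. Put $P=\mathbb E[q(X);X\le\ell]$ and $Q=\mathbb E[q(X);X>\ell]$. The last inequality and (14) give $Q^2\lesssim P^2+2PQ$, and hence $Q\lesssim P$. Therefore

$$t\theta(t/4)=\mathbb E[Xe^{-X/4}]\lesssim P+Q\lesssim P\le e^\ell\,t\theta(t).$$

This says that $|\phi'(z/2)|\lesssim|\phi'(z)|$, as required. $\square$

### 9.2 Proof of Theorem 4.2

**Part I: Proof of (a).** Put $M=a-4$ and $\lambda=1-2\varepsilon$. For large $n$, we have $2\kappa(z)\le(1-4\varepsilon)a\le\lambda M$. Let $\Omega=\{X+Y>M\}$ and $I=1-\lambda+\lambda\log\lambda>0$. For $0<u\le1$, (5) and $u^a\le u^M$ give

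$$\begin{aligned}u^a\,\mathbb E[XYe^{-u(X+Y)};\Omega]&\le u^ae^{-(1-\lambda)uM}\,t^2\theta(\lambda ut)^2\\&\le h^2\lambda^{-\lambda M}(ue^{-u})^{(1-\lambda)M}\le h^2e^{-IM}.\end{aligned}\tag{15}$$

On $\Omega$, use (7), (9) and (15). Off $\Omega$, use Lemma 8.1 together with (15) at $u=1$. This yields

$$\Delta_n(z)\ge h^2\Big[\frac{c_1}{a^2}\big(1-e^{-IM}\big)-e^{-IM}\Big],$$

which is positive for $n\ge n_0(\varepsilon)$.

**Part II: Proof of (b).** We take a gamma law for $S$ and modulate it periodically in $\log S$. The modulation barely changes the index but makes the gap oscillate.

*A Mellin transform.* For $0<\operatorname{Re}s<a$ and $\zeta\in\mathcal H$,

$$\int_0^\infty x^{s-1}(\zeta+x)^{-a}dx=\zeta^{s-a}\,\frac{\Gamma(s)\Gamma(a-s)}{\Gamma(a)}.$$

Apply this twice in (8) along $\mathcal H$. The bounds leading to (13) justify Fubini's theorem. By Hankel's formula, for $s,s'$ in this strip,

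$$\mathcal M(s,s'):=\iint D(x,y)\,x^{s-1}y^{s'-1}\,dx\,dy=\Gamma(s)\Gamma(s')\left[1-\frac{\Gamma(a-s)\Gamma(a-s')}{\Gamma(a)\Gamma(a-s-s')}\right].\tag{16}$$

*The kernel.* Fix $b\in(\frac12,\frac12+\varepsilon)$, to be chosen close to $\frac12$. Choose $\beta=ba+O(1)$ so that $2\beta-a$ is a positive integer. Put $v=a/2$ and $s=\beta+iv$. Let $S$ have density

$$Z^{-1}r^{\beta-1}\big(1+\cos(v\log r)\big)e^{-r},\qquad r>0,$$

where $Z$ is the normalizing constant. Write $\Lambda(w)=\operatorname{Re}(w\log w)$. Uniformly for $w$ in compact subsets of $\mathbb C\setminus(-\infty,0]$, Stirling's formula gives

$$\log|\Gamma(aw)|=a\Lambda(w)+(a\log a-a)\operatorname{Re}w+O(\log a).\tag{17}$$

*The index.* For $k=1,2$,

$$Z\,\mathbb E[S^ke^{-tS}]=\Gamma(\beta+k)(1+t)^{-\beta-k}+\operatorname{Re}\big[\Gamma(s+k)(1+t)^{-s-k}\big].$$

The function $y\mapsto\Lambda(b+iy)$ has derivative $-\arg(b+iy)<0$ for $y>0$. So (17) gives $|\Gamma(s+k)|/\Gamma(\beta+k)\to0$. Dividing the case $k=2$ by the case $k=1$, we get

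$$\kappa(\infty)\le(1+o(1))(\beta+1)\le(\tfrac14+\varepsilon)n$$

for large $n$.

*The gap.* Fix a large $n$, so that $\beta<a$. Let $t\to\infty$ with $v\log t\equiv\omega\pmod{2\pi}$. By (13) and dominated convergence, $Z^2t^{2\beta}\Delta_n(z)$ tends to

$$T(\omega)=\iint D(x,y)(xy)^{\beta-1}\big(1+\cos(v\log x-\omega)\big)\big(1+\cos(v\log y-\omega)\big)\,dx\,dy.$$

It suffices to show that this trigonometric polynomial takes a negative value.

Since $1/\Gamma(a-2\beta)=0$, (16) shows that its constant coefficient is

$$\mathcal M(\beta,\beta)+\tfrac12\mathcal M(s,\bar s)=\Gamma(\beta)^2+\tfrac12|\Gamma(s)|^2\le\tfrac32\Gamma(\beta)^2.$$

Its coefficient of $e^{-2i\omega}$ is $\frac14\mathcal M(s,s)$. This has modulus at least $\frac14(\varrho_n-1)\Gamma(\beta)^2$, where

$$\varrho_n=\frac{|\Gamma(s)\Gamma(a-s)|^2}{\Gamma(\beta)^2\,\Gamma(a)\,|\Gamma(a-2s)|}.$$

No Fourier coefficient of a non-negative function exceeds its constant coefficient in modulus. So $T\ge0$ would force $\varrho_n\le7$.

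With $w=b+i/2$, (17) gives

$$\frac{\log\varrho_n}a\longrightarrow\Theta(b)=2\Lambda(w)+2\Lambda(1-w)-\Lambda(1-2w)-2\Lambda(b).$$

We have $\Lambda(\frac{1\pm i}2)=-\frac14\log2-\frac\pi8$, $\Lambda(-i)=-\frac\pi2$ and $\Lambda(\frac12)=-\frac12\log2$. Thus $\Theta(\frac12)=0$. Also

$$\Theta'(b)=2\log\frac{|w|\,|1-2w|}{b\,|1-w|},\qquad\text{so}\quad\Theta'(\tfrac12)=2\log2>0.$$

Choose $b>\frac12$ with $\Theta(b)>0$. Then $\varrho_n\to\infty$, so $T$ takes a negative value for every large $n$. $\square$

### 9.3 Proof of Corollary 4.3

The identity $(r^\nu K_\nu)'=-r^\nu K_{\nu-1}$ gives $\theta(t)\propto r^{\nu-1}K_{\nu-1}(r)$ and

$$-\frac{t\theta'(t)}{\theta(t)}=\frac{r\,K_{\nu-2}(r)}{2K_{\nu-1}(r)}.$$

The function $\nu\mapsto K_\nu(r)=\frac12\int_{\mathbb R}e^{\nu u-r\cosh u}\,du$ is log-convex, so this ratio is non-increasing in $\nu$. At $\nu=\frac12$ it equals $(1+r)/2$.

Hence $\kappa(z)\le(1+r)/2\le(\frac14-\frac\varepsilon4)n$ once $n\ge2/\varepsilon$, and Theorem 4.2(a) applies. $\square$
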